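# Approximating All Random Utility Models on All Choice Sets Takes Nearly One Latent Characteristic per Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Narita, and Saito show that a random-coefficient model with given characteristics needs at least $n-1$ of them to approximate every random utility model on $n$ alternatives. Their counterexample depends on the characteristics, so it does not constrain a researcher who estimates latent characteristics from the data. We prove lower bounds for such a researcher. The shock distribution is fixed in advance, with a density and convex support. The characteristics, the menu-independent fixed effects, and the mixing distribution are unrestricted. First, approximating a Condorcet cycle arbitrarily well on just $n$ binary choice sets requires $n-1$ characteristics. Second, matching all choice probabilities on all choice sets to within $\delta$ requires $n-O(\delta^{1/4}n+\sqrt n)$ characteristics in the worst case. Third, if only binary and ternary choice sets matter, then $\Theta(\min\{n,\delta^{-2}\})$ characteristics are necessary and sufficient for a small root-mean-square error $\delta$.

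## 1 Introduction

A mixed-logit model generates substitution patterns through the characteristics that carry random coefficients. When the observed characteristics are too few, researchers often add latent ones and estimate them along with the other parameters (Elrod and Keane, 1995; Goettler and Shachar, 2001; Kallus and Udell, 2020). This paper asks how many dimensions that practice can save.

The starting point is Chang, Narita, and Saito (2022), henceforth CNS. There are $n$ alternatives, and alternative $j$ has utility $\beta\cdot x_j+\eta_j+\varepsilon_j$. Here $x_j\in\mathbf R^K$ is a vector of characteristics, $\beta$ is a random coefficient, $\eta_j$ is a fixed effect, and $\varepsilon$ is a shock with a given distribution. CNS prove that such models approximate every random utility model exactly when the $x_j$ are affinely independent, which requires $K\ge n-1$.

Two improvements remain conceivable. The target that CNS cannot approximate is built from $x$, so choosing $x$ after seeing the target might require fewer dimensions. Their theorem also concerns vanishing error, so tolerating a small error might require fewer dimensions. We allow both relaxations, while keeping the shock distribution fixed and the fixed effects menu-independent.

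Theorem 1 shows that choosing $x$ freely saves nothing when the error must vanish. A single target, the Condorcet cycle, defeats every affinely dependent choice of characteristics, and $n$ binary choice sets reveal the failure. For mixed logit, the argument gives an explicit inequality that bounds $K$ from below in terms of observed choice probabilities.

Theorem 2, the main result, shows that the two relaxations together save little when all choice sets matter. If $K=(1-\theta)n$ with $\theta\ge100/\sqrt n$, there is a target for which every model misses some choice probability by at least a constant times $\theta^3/\log(2/\theta)$. The bound does not depend on the shock distribution, and for fixed $\theta$ it does not shrink as $n$ grows.

Theorem 3 identifies where latent characteristics do help. Under the root-mean-square distance of CNS on binary and ternary choice sets, a small error $\delta$ takes $\Theta(\min\{n,\delta^{-2}\})$ characteristics. A small fixed uniform error on choice sets of size at most $s\ge3$ takes $\Theta(s\log(en/s))$.

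Section 2 sets up the model. Section 3 states Theorems 1 and 2, and Section 4 treats small choice sets. The proofs are in the appendix.

### Related Literature

McFadden and Train (2000) prove that mixed logit is a universal approximator when the number of characteristics may grow. CNS give the exact condition for given characteristics. Athey and Imbens (2007) ask how many unobserved characteristics are needed on a fixed choice set.

The closest quantitative work is Chierichetti, Kumar, and Tomkins (2021). They show that approximating a general random utility model takes $\tilde\Theta(n^2)$ bits and $\tilde\Theta(n)$ logit components. A mixture of $M$ logits has at most $M-1$ latent characteristics, but a model with one characteristic may have infinitely many components. A lower bound on components is therefore not itself a lower bound on $K$. Theorem 2 allows arbitrary mixing distributions and finds the leading constant. We borrow their strategy of encoding random data in a choice model. The upper bounds in Theorem 3 are the sampling argument that they use.

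Bogomolnaia and Laslier (2007) show that the cyclic profile of $n$ rankings needs $n-1$ dimensions in the ideal-point model. Lemma 1 below is a version of their result. Theorem 1 adds that the obstruction can be recovered from $n$ aggregate probabilities despite shocks and mixing. Other lower bounds for ordinal embeddings appear in Thorburn, Polukarov, and Ventre (2022), Chatziafratis and Indyk (2023), and Arvanitakis, Chatziafratis, and Luo (2026). Those papers ask an embedding to reproduce individual comparisons. Our researcher need only match market shares and may use an entirely different population to do so.

Counting sign patterns to bound dimension goes back to Warren (1968) and Alon, Frankl, and Rödl (1985). The latter also show that every $n\times n$ sign matrix is realizable in dimension $(1/2+o(1))n$. To get past one half, we use many utility levels and a count that tracks codimension. Its topological ingredient is a standard cutting inequality of the kind used by Warren and by Basu, Pollack, and Roy (2005). The construction for Theorem 3 adapts the sparse sets of Larsen and Nelson (2017). Its logarithmic term parallels theirs and that of Alon and Klartag (2017).

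## 2 Model

**Alternatives and choice sets:** The set $J$ has $n\ge3$ alternatives. A choice set is a nonempty subset $D$ of $J$. A stochastic choice function $\rho$ specifies the probability $\rho(D,j)$ that $j$ is chosen from $D$.

**Rankings:** A ranking is a strict linear order on $J$. A vector in $\mathbf R^J$ with distinct coordinates *induces* the ranking that prefers larger coordinates. We call $\rho$ a *random utility model* if it results from drawing a random ranking and choosing its best available alternative. The set of these models is $\mathcal P_r$.

**Shocks:** Following CNS, a distribution $\mu$ on $\mathbf R^J$ is *standard* if it has a Lebesgue density and convex support. Logit and probit shocks are standard.

**Definition 1.** For standard $\mu$, the set $\mathcal P_K(\mu)$ consists of all functions
$$\rho(D,j)=\int\mu\{\varepsilon:\ \beta\cdot x_j+\eta_j+\varepsilon_j>\beta\cdot x_l+\eta_l+\varepsilon_l\ \ \forall l\in D\setminus\{j\}\}\,dm(\beta),\tag{1}$$
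where the vectors $x_j\in\mathbf R^K$, the fixed effects $\eta\in\mathbf R^J$, and the Borel probability measure $m$ on $\mathbf R^K$ are arbitrary.

**Distances:** The uniform distance on choice sets of size at most $s$ is
$$d_s(\rho,\rho')=\max_{|D|\le s,\ j\in D}|\rho(D,j)-\rho'(D,j)|.$$
Thus $d_n$ covers all choice sets. We also use the distance of CNS on the collection $\mathcal D$ of binary and ternary sets:
$$d(\rho,\rho')=\Big(\frac1{|\mathcal D|}\sum_{D\in\mathcal D}\sum_{j\in D}(\rho(D,j)-\rho'(D,j))^2\Big)^{1/2}.$$

**Definition 2.** Given $\mu$, a distance $d_*$, and $\delta>0$, let $K^*(d_*,\delta)$ be the least $K$ such that every $\rho\in\mathcal P_r$ is within distance $\delta$ of a member of $\mathcal P_K(\mu)$.

Logarithms are natural unless a base is shown, and $[k]=\{1,\dots,k\}$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Main Results

Label the alternatives $1,\dots,n$ modulo $n$, and let $\pi_i$ be the ranking
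$$i+1\succ i+2\succ\dots\succ i.$$
The *Condorcet cycle* is the random utility model that gives each $\pi_i$ weight $1/n$. For any $\rho$, write $p_i=\rho(\{i,i+1\},i+1)$. The Condorcet cycle has $p_i=1/n$ for every $i$.

**Theorem 1.** *For every standard $\mu$ there is $\delta(\mu)>0$ with the following property. If a model of the form (1) satisfies $|p_i-1/n|\le\delta(\mu)$ for all $i$, then $x_1,\dots,x_n$ are affinely independent. In particular, the Condorcet cycle is not in the closure of $\mathcal P_{n-2}(\mu)$.*

For menu-independent fixed effects, this strengthens Theorem 1(ii) of CNS: the target does not depend on $x$, and no ternary sets are used.

Fewer than $n$ binary sets would not suffice. Some alternative would then appear in at most one of them. The other alternatives could be fitted with $n-2$ characteristics, and that one with its own fixed effect.

The error forced by Theorem 1 may vanish as $n$ grows. The next theorem gives an error that does not.

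**Theorem 2.** *Let $\mu$ be standard, let $0\le K\le n-1$, and put $\theta=1-K/n$.*

*(i) If $\theta\ge100/\sqrt n$, there is $\rho\in\mathcal P_r$, supported on at most $33n$ rankings, such that*
$$d_n(\rho,\rho')>\frac{c\,\theta^3}{\log(2/\theta)}\qquad\text{for every }\rho'\in\mathcal P_K(\mu).$$

*(ii) For every $\rho\in\mathcal P_r$, we have $\inf_{\rho'\in\mathcal P_K(\mu)}d_n(\rho,\rho')\le\theta+1/n$.*

**Corollary 1.** *For every standard $\mu$ and $\delta\in(0,1)$,*
$$n-C\big(\delta^{1/4}n+\sqrt n\big)\le K^*(d_n,\delta)\le(1-\delta)n+2.$$

The target in statement (i) has more consumer types than alternatives. Each type is identified by its two favorite alternatives, so suitable choice sets isolate groups of types. Any accurate model must reproduce, for many types, the position of nearly every alternative relative to a ladder of benchmarks. We draw these positions at random and show that $K$ characteristics generate too few patterns to match them.

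Statement (ii) is an elementary complement. It shows that the worst-case error lies between two powers of $\theta$ in the range of (i). We do not determine the exact power. The constant $c$ from our proof is small, so the theorem is informative about rates rather than numerical magnitudes.

### 3.1 An Explicit Inequality for Mixed Logit

For logit shocks, the obstruction behind Theorem 1 can be checked directly on data.

**Proposition 1.** *Consider a mixed-logit model with $K\le n-2$ characteristics, any fixed effects, and any mixing distribution. Let $p_{(1)}\le\dots\le p_{(n)}$ be the numbers $p_i$ in increasing order. Then*
$$\sum_{i=1}^{n-K-1}p_{(i)}\le3\Big(\sum_{i=1}^np_i-1\Big).$$
*Consequently, $\max_i|p_i-1/n|\ge(n-K-1)/(4n^2)$.*

Every random utility model makes the right-hand side nonnegative. A low-dimensional mixed logit must satisfy that restriction with a definite margin, under every cyclic labeling of the alternatives.

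### 3.2 The Role of the Assumptions

**Remark 1.** Some restriction on $\mu$ is necessary, because a freely chosen shock distribution can approximate any random utility model with $K=0$. However, the proof of Theorem 2(i) uses a family of targets that depends only on $n$ and $K$. For each $\mu$, all but a fraction $12\cdot2^{-\theta n^2}$ of them have the stated property. The bound therefore survives if the researcher selects $\mu$, after seeing the target, from a prespecified list of fewer than $2^{\theta n^2}/12$ standard distributions.

**Remark 2.** Section 3.2 of the 2026 version of CNS states that their impossibility result persists when menu-independence is imposed only on the subsets of one triple. That restriction is too weak, which is why we do not adopt it. Suppose the triple has affinely independent characteristics, as it may when $K=2$. Choose $m$ to approximate the target on the subsets of the triple, with zero fixed effects there. The composite shock $(\beta\cdot x_j+\varepsilon_j)_j$ has a density. For any such shock, fixed effects can generate every strictly positive probability vector on a single choice set (Norets and Takahashi, 2013). Each remaining choice set can thus be fitted separately, and every target is approximable.

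## 4 Approximation Errors on Small Choice Sets

The lower bound in Theorem 2 uses large choice sets. If only small ones matter, far fewer latent characteristics are enough.

**Theorem 3.** *Let $\mu$ be standard and $0<\delta\le1/64$.*

*(i) On binary and ternary choice sets,*
$$c\min\{n,\delta^{-2}\}\le K^*(d,\delta)+1\le\min\{n,\delta^{-2}+1\}.$$

*(ii) For $3\le s\le n$,*
$$c\min\Big\{n,\frac s{\delta^2}\log\Big(2+\frac{\delta^2n}s\Big)\Big\}\le K^*(d_s,\delta)+1\le\min\Big\{n,\frac{Cs}{\delta^2}\log\frac{en}s\Big\}.$$

The bounds in (ii) agree up to an absolute constant when $\delta\ge(s/n)^{0.49}$ and when $\delta\le(s/n)^{1/2}$. Between these ranges a logarithmic gap remains.

The upper bounds use only $K+1$ consumer types. Wherever the bounds agree, an unrestricted mixing distribution therefore saves at most a constant factor in the worst-case dimension.

# Appendix: Proofs

**Observation.** *Fix $x$ and $\eta$. If each ranking in the support of $\rho\in\mathcal P_r$ is induced by $(\beta\cdot x_j+\eta_j)_j$ for some $\beta$, then $\rho$ lies in the closure of $\mathcal P_K(\mu)$.*

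To see this, multiply $\eta$ and these coefficients by a common factor tending to infinity. Dummy variables then show that $K=n-1$ always suffices. If $\rho$ is supported on $M$ rankings, induced by vectors $v^1,\dots,v^M$, then $K=M-1$ suffices: take $\eta=v^1$ and use the $v^t-v^1$ as characteristics.

We use two published bounds.

- **Milnor (1964).** A subset of $\mathbf R^p$ defined by polynomial equations of degree at most two has at most $2\cdot3^{p-1}$ connected components.
- **Warren (1968).** If $S\ge p$, then $S$ polynomials of degree at most two in $p$ real variables take at most $(8eS/p)^p$ sign vectors in $\{-1,1\}^S$.

## A Proofs of Theorem 1 and Proposition 1

For $v\in\mathbf R^n$, define
$$p_i(v)=\mu\{v_{i+1}+\varepsilon_{i+1}>v_i+\varepsilon_i\},\qquad \xi(v)=\sum_ip_i(v)-1.$$
Ties have probability zero, and utility cannot decrease all the way around a cycle. Hence $\xi\ge0$. Write $v(\beta)=(\beta\cdot x_j+\eta_j)_j$, so that $p_i=\int p_i(v(\beta))\,dm(\beta)$.

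The support of $\mu$ is convex and has positive Lebesgue measure. It therefore has a null boundary and a nonempty interior. Fix a point $\varepsilon^0$ in that interior.

**Lemma 1.** *Suppose the affine hull of the $x_j$ has dimension $k$, and fix $y\in\mathbf R^n$. As $\beta$ varies, the vectors $v(\beta)+y$ induce at most $k+1$ of the rankings $\pi_1,\dots,\pi_n$.*

**Lemma 2.** *For each $\alpha>0$ there is $\gamma>0$ such that, for all $v$ and $i$, if $\xi(v)\le\gamma$ and $p_i(v)>\alpha$, then $v+\varepsilon^0$ induces $\pi_i$.*

### A.1 Proof of Theorem 1

Take $\gamma$ from Lemma 2 with $\alpha=1/(3n)$, and set $\delta=\min\{\gamma/(3n^2),1/(4n)\}$. This number depends only on $\mu$.

Suppose the $x_j$ are affinely dependent and $|p_l-1/n|\le\delta$ for all $l$. By Lemma 1, some $\pi_i$ is never induced by $v(\beta)+\varepsilon^0$. Since $\int\xi(v(\beta))\,dm\le n\delta$, Lemma 2 and Markov's inequality give
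$$p_i\le\alpha+m\{\beta:\xi(v(\beta))>\gamma\}\le\alpha+\frac{n\delta}\gamma\le\frac2{3n}.$$
This contradicts $p_i\ge3/(4n)$. ∎

### A.2 Proof of Proposition 1

Let $I$ be the set of $i$ such that no $v(\beta)$ induces $\pi_i$. Lemma 1 gives $|I|\ge n-K-1$. It is enough to show $\sum_{i\in I}p_i(v)\le3\xi(v)$ for each $v=v(\beta)$ and then integrate.

Put $w_l=v_l-v_{l+1}$. Then $\sum_lw_l=0$ and $p_l(v)=F(-w_l)$, where $F$ is the logistic distribution function.

**Case 1:** exactly one $w_l$ is nonpositive. Then $v$ induces $\pi_l$, so $l\notin I$. Moreover,
$$1-p_l(v)=F\Big(-\sum_{j\ne l}w_j\Big)\le\min_{j\ne l}p_j(v)\le\frac12\sum_{j\ne l}p_j(v).$$
Hence $\sum_{j\ne l}p_j(v)\le2\xi(v)$.

**Case 2:** at least two are nonpositive. We claim that $\sum_jp_j(v)\ge3/2$. This is immediate if three are nonpositive. Otherwise the two equal $-a$ and $-b$, and any third is at most $a+b$. The function $F-1/2$ is odd and is subadditive on $[0,\infty)$ by concavity. Thus $F(a)+F(b)+F(-a-b)\ge3/2$, which proves the claim. It follows that $\sum_jp_j(v)=1+\xi(v)\le3\xi(v)$.

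Finally, let $\delta=\max_i|p_i-1/n|$. The inequality gives $(n-K-1)(1/n-\delta)\le3n\delta$, and so $(n-K-1)/n\le4n\delta$. ∎

### A.3 Proof of Lemma 1

For each $i$, choose a vector $z^i$ that induces $\pi_i$, taking it of the form $v(\beta)+y$ whenever possible. Set $W_{il}=z^i_l-z^i_{l+1}$. The rows of $W$ sum to zero and its off-diagonal entries are positive.

The rows are affinely independent. Indeed, let $\lambda\ne0$ satisfy $\sum_i\lambda_i=0$, and let $A=\{i:\lambda_i>0\}$, a nonempty proper subset. The sum $\sum_{l\in A}W_{il}$ is negative for $i\in A$ and positive for $i\notin A$. Hence $\sum_{l\in A}(\lambda W)_l<0$, so $\lambda W\ne0$.

The rows that come from vectors $v(\beta)+y$ lie in a translate of the range of $\beta\mapsto(\beta\cdot(x_l-x_{l+1}))_l$. This range has dimension $k$, so there are at most $k+1$ such rows. ∎

### A.4 Proof of Lemma 2

Suppose the lemma fails. Then there are $i$ and a sequence $v^k$ such that $\xi(v^k)\to0$, $p_i(v^k)>\alpha$, and $v^k+\varepsilon^0$ never induces $\pi_i$. Normalize $v^k_1=0$. Pass to a subsequence along which $v^k_l-v^k_{l+1}\to w_l\in[-\infty,\infty]$ and $p_l(v^k)\to\bar p_l$ for every $l$. Then $\sum_l\bar p_l=1$.

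*Step 1: some $\bar p_l$ equals one.* This is clear if some $w_l=-\infty$. Otherwise all $w_l$ are finite, because the differences sum to zero. Then $v^k$ converges to some $v$, and continuity gives $\bar p_l=p_l(v)$ and $\xi(v)=0$.

Let $U=v+\operatorname{int}\operatorname{supp}\mu$ and $O_l=\{u\in U:u_{l+1}>u_l\}$. The open sets $O_l$ are pairwise disjoint, since an overlap would have positive probability and force $\xi(v)>0$. They cover all nonconstant vectors in $U$. The set $U$ contains no constant vector, because every neighborhood of one contains a point with $u_1<u_2<u_3$, which would lie in $O_1\cap O_2$. Since $U$ is connected, it equals a single $O_l$, and $\bar p_l=1$.

*Step 2: the contradiction.* As $\bar p_i\ge\alpha$, Step 1 gives $\bar p_l=0$ for all $l\ne i$. Because $\varepsilon^0$ is interior to the support, $p_l(-\varepsilon^0)>0$. For large $k$ and all $l\neq i$, we thus have $p_l(v^k)<p_l(-\varepsilon^0)$. By monotonicity, $v^k_l+\varepsilon^0_l>v^k_{l+1}+\varepsilon^0_{l+1}$. These inequalities say that $v^k+\varepsilon^0$ induces $\pi_i$, a contradiction. ∎

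## B Proofs of Theorem 2 and Corollary 1

We first construct the targets for statement (i). Assume $\theta^2n\ge10^4$, and set
$$q=2\Big\lceil\frac{128}\theta\Big\rceil,\qquad g=\Big\lfloor\frac{\theta n}{8q}\Big\rfloor,\qquad L=\Big\lceil\frac{800}\theta\Big\rceil,$$
$$N=n-2gq-L,\qquad M=gq^2,\qquad T=M/4,\qquad r=N-K-1.$$
We have $q\le258/\theta$, so $g\ge\theta n/(16q)$. Also $L\le801/\theta\le\theta n/8$ and $2gq\le\theta n/4$. It follows that $16n\le M\le33n$ and $r\ge\theta n/2$. Hence
$$r\le N,\qquad T\ge4N,\qquad r\ge4L,\qquad rL\ge400N.\tag{2}$$

Divide $J$ into three parts:

- $N$ *products*, indexed by $i\in[N]$;
- $L$ *benchmarks* $z_1,\dots,z_L$;
- $2gq$ *markers* $a_{hk}$ and $b_{hk}$, where $h\in[g]$ and $k\in[q]$.

A *type* is a triple $t=(h,k,k')\in[g]\times[q]\times[q]$. Its markers are $S_t=\{a_{hk},b_{hk'}\}$. There are $M$ types.

Let $Y\in\{0,\dots,L\}^{N\times M}$. Type $t$ ranks $S_t$ at the top and all other markers at the bottom. In between, it ranks $z_L\succ\dots\succ z_1$ and places product $i$ above exactly $Y_{it}$ benchmarks. Remaining comparisons are settled arbitrarily. Let $\rho_Y$ give each type weight $1/M$.

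A utility vector $u$ *has type $t$* if $u_{z_1}<\dots<u_{z_L}$, both markers in $S_t$ lie above $z_L$, and all other markers lie below $z_1$. A vector has at most one type. If $u$ has type $t$, product $i$ is *misplaced* if the number of benchmarks below it differs from $Y_{it}$.

The first lemma passes from market shares to individual utility vectors.

**Lemma 3.** *Let $\gamma=16Lq\delta\in(0,1]$, and suppose $\rho'\in\mathcal P_K(\mu)$ satisfies $d_n(\rho_Y,\rho')\le\delta$. Draw $M$ independent utility vectors from the model $\rho'$. With probability at least $1/12$, some $T$ of them have distinct types and at most $\gamma N$ misplaced products each.*

The second lemma limits the patterns that these vectors can display.

**Lemma 4.** *Let positive integers $N,T,L,r$ satisfy (2). For $E\in\mathbf R^{N\times T}$, let $\mathcal F(E)$ be the set of matrices with entries*
$$\#\{\ell\in[L]:\tau_{\ell t}<V_{it}+E_{it}\},$$
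*where $V$ ranges over $N\times T$ matrices of rank at most $N-r$, and the thresholds $\tau_{1t}<\dots<\tau_{Lt}$ are arbitrary. For Lebesgue-almost every $E$,*
$$|\mathcal F(E)|\le2^{N+1-rT}L^{NT}.$$

### B.1 Proof of Theorem 2(i)

Set $\delta=c\theta^3/\log(2/\theta)$. Then $\gamma=16Lq\delta\le c'\theta/\log(2/\theta)$, where $c'=16\cdot801\cdot258\,c$. For small $c$ we have $\gamma\le1$. Since $y\mapsto y\log_2(eL/y)$ is increasing on $(0,1]$ and $L\le801/\theta$,
$$\gamma\log_2(eL/\gamma)\le Cc'\big(1+\log(1/c')\big)\theta\le\theta/8\tag{3}$$
once $c$ is a sufficiently small absolute constant.

Call $Y$ *approximable* if $d_n(\rho_Y,\rho')\le\delta$ for some $\rho'\in\mathcal P_K(\mu)$.

Let $\boldsymbol\varepsilon=(\varepsilon^1,\dots,\varepsilon^M)$ have distribution $\mu^{\otimes M}$. A *selection* consists of an ordered list of $T$ distinct types and an ordered list of $T$ distinct indices of shock vectors. The first list picks an $N\times T$ submatrix of $Y$. The second picks a matrix $E$, whose columns are the product coordinates of the selected shocks. Let $\mathcal Y(\boldsymbol\varepsilon)$ be the set of $Y$ for which, under some selection, the submatrix differs from a member of $\mathcal F(E)$ in at most $\gamma NT$ entries. This set is defined without reference to $x$, $\eta$, or $m$.

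Suppose $Y$ is approximable. Any matrix $(\beta^t\cdot x_i+\eta_i)_{i,t}$ has rank at most $K+1=N-r$. Using the benchmark utilities as thresholds, Lemma 3 gives
$$\Pr\{Y\in\mathcal Y(\boldsymbol\varepsilon)\}\ge1/12.\tag{4}$$

On the other hand, there are at most $M^{2T}$ selections. For each of them $E$ has a density, so Lemma 4 applies almost surely. The number of matrices within $\gamma NT$ entries of a given one is at most
$$\sum_{k\le\gamma NT}\binom{NT}kL^k\le(eL/\gamma)^{\gamma NT}.$$
Almost surely, then, the fraction of all $Y$ that belong to $\mathcal Y(\boldsymbol\varepsilon)$ is at most
$$M^{2T}\,2^{N+1-rT}\,(eL/\gamma)^{\gamma NT}.$$
The base-two logarithm of this quantity, divided by $T$, is at most
$$2\log_2(33n)+1-\frac{\theta n}2+\frac{\theta n}8\le-\frac{\theta n}4.$$
Here we used (3) and $\theta n\ge100\sqrt n$. Since $T\ge4n$, the fraction is at most $2^{-\theta n^2}$.

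Summing (4) over approximable $Y$ shows that they make up at most a fraction $12\cdot2^{-\theta n^2}<1$ of all $Y$. Any other $Y$ gives the required target. ∎

### B.2 Proofs of Theorem 2(ii) and Corollary 1

Statement (ii) is trivial for $K\le1$. For $K\ge2$ we use the familiar faces of the cyclic polytope (Gale, 1963). Let $x_j=(j,j^2,\dots,j^K)$, and let $S$ consist of $2\lfloor K/2\rfloor$ cyclically consecutive alternatives.

The polynomial $f(y)=\prod_{j\in S}(y-j)$ has constant nonzero sign on $J\setminus S$. This is because either $S$ is an ordinary interval of even size or $J\setminus S$ is an ordinary interval. Replace $f$ by $-f$ if necessary to make that sign positive.

Given a ranking $\pi$, interpolate utilities for $\pi$ on $S$ by a polynomial of degree less than $|S|$. Subtract a large multiple of $f$, and break any ties with a small linear term. The constant term is irrelevant to choice. So some $\beta$ ranks $S$ above $J\setminus S$ and agrees with $\pi$ on $S$.

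Now draw $\pi$ from the target and, independently, $S$ uniformly among its $n$ rotations. The choice from $D$ is unchanged whenever the $\pi$-best element of $D$ lies in $S$. This has probability at least $(K-1)/n$. The Observation gives (ii).

For the upper bound in the corollary, apply (ii) with $K=\lfloor(1-\delta)n\rfloor+2$, or use $K^*\le n-1$ if that number exceeds $n-1$. For the lower bound, take $K=K^*(d_n,\delta)$. By (i), either $\theta<100/\sqrt n$ or $\delta>c\theta^3/\log(2/\theta)\ge c\theta^4/2$. ∎

### B.3 Proof of Lemma 3

Let $u$ be a random utility vector from $\rho'$. It has no ties almost surely.

*Step 1: $u$ has a type with probability at least $7/8$.* For a benchmark $z$, let $R(z)$ be the set of markers above $z$. For any set $A$ of markers,
$$\Pr\{R(z)\cap A=\emptyset\}=\rho'(A\cup\{z\},z).$$
By inclusion–exclusion, the probability that $R(z)$ meets both of two given sets is within $3\delta$ of its value under $\rho_Y$.

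Consider disjoint classes of markers such that every $S_t$ meets at most one class. Assign each class to $A$ or $B$ by a fair coin. For each assignment, $R(z_1)$ meets both $A$ and $B$ with probability at most $3\delta$. Any two classes are separated with probability $1/2$. Hence $R(z_1)$ meets two or more classes with probability at most $6\delta$.

Apply this three times: to the $a$-markers as singletons, to the $b$-markers as singletons, and to the classes defined by the index $h$. Except with probability $18\delta$, the set $R(z_1)$ is contained in some $S_t$.

Except with probability $2\delta$, the set $R(z_L)$ contains both an $a$-marker and a $b$-marker. The binary sets $\{z_\ell,z_{\ell+1}\}$ show that the benchmarks are correctly ordered except with probability $(L-1)\delta$. When all these events occur, $R(z_L)=R(z_1)=S_t$, and $u$ has type $t$. The total failure probability is at most $(L+19)\delta\le1/8$.

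*Step 2: choice sets isolate types.* Let $W$ be any set of types $(h,k,k')$ that share the same middle index $k$. Let $A_W$ be the set of markers outside $\bigcup_{t\in W}S_t$. For every type $t$,
$$S_t\cap A_W=\emptyset\iff t\in W.\tag{5}$$
Indeed, if $S_t$ avoids $A_W$, its $a$-marker forces the middle index to be $k$, and its $b$-marker then identifies $t$ as a member of $W$. Consequently,
$$\Pr\{u\text{ has a type in }W\}\le\rho'(A_W\cup\{z_1\},z_1)\le|W|/M+\delta.$$
Splitting an arbitrary set $W$ of types by middle index gives
$$\Pr\{u\text{ has a type in }W\}\le|W|/M+q\delta\le|W|/M+1/4.\tag{6}$$

*Step 3: few products are misplaced.* Fix a product $i$, a benchmark index $\ell$, and a middle index $k$. Among the types with middle index $k$, let $W^+$ contain those with $Y_{it}\ge\ell$ and let $W^-$ contain the rest. By (5),
$$\rho_Y(A_{W^+}\cup\{i,z_\ell\},z_\ell)=0,\qquad\rho_Y(A_{W^-}\cup\{i,z_\ell\},i)=0.$$
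If $u$ has a type in $W^+$ and $u_i<u_{z_\ell}$, then $z_\ell$ is chosen from the first set. If $u$ has a type in $W^-$ and $u_i>u_{z_\ell}$, then $i$ is chosen from the second. Each of these events therefore has probability at most $\delta$.

Every misplaced product causes at least one such event. Counting no misplacements when $u$ has no type, the expected number of misplaced products is at most $2NLq\delta=\gamma N/8$. It exceeds $\gamma N$ with probability at most $1/8$.

*Step 4: sampling.* Let $w_t$ be the probability that $u$ has type $t$ and at most $\gamma N$ misplaced products. Steps 1 and 3 give $\sum_tw_t\ge3/4$. Applying (6) to $W=\{t:w_t>1/M\}$ yields
$$\sum_t\min\{w_t,1/M\}\ge1/2.$$
In $M$ draws, the event defining $w_t$ occurs at least once with probability
$$1-(1-w_t)^M\ge(1-1/e)\min\{Mw_t,1\}.$$
The number of types for which it occurs is at most $M$ and has mean at least $0.316M$. So this number is at least $M/4$ with probability at least $(0.316-0.25)/0.75>1/12$. ∎

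### B.4 Proof of Lemma 4

Write $b(X)$ for the number of connected components of $X$. It is finite for semialgebraic sets.

*Step 1: a cutting inequality.* For a closed semialgebraic set $X$ and affine functions $\phi_1,\dots,\phi_S$,
$$\sum_{\sigma\in\{-1,1\}^S}b\big(X\cap\{\sigma_k\phi_k\ge0\ \forall k\}\big)\le\sum_{A\subseteq[S]}b\big(X\cap\{\phi_k=0\ \forall k\in A\}\big).\tag{7}$$

For $S=1$, form a bipartite multigraph. Its vertices are the components of $X\cap\{\phi_1\ge0\}$ and of $X\cap\{\phi_1\le0\}$. Each component of $X\cap\{\phi_1=0\}$ is an edge joining the two vertices that contain it. The components of this graph partition $X$ into finitely many nonempty closed sets, so there are at most $b(X)$ of them. In any multigraph, the number of vertices is at most the number of components plus the number of edges. This proves (7) for $S=1$.

For general $S$, apply the case $S=1$ to $\phi_S$ with the other signs fixed. Then use induction on $X$ and on $X\cap\{\phi_S=0\}$.

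*Step 2: an algebraic set that realizes the patterns.* If $V$ has rank at most $N-r$, there is a set $Z$ of $r$ rows such that $V_Z=GV_{Z^c}$ for some $r\times(N-r)$ matrix $G$. There are at most $2^N$ choices of $Z$. Fix one.

Since $\mathcal F(E)$ is finite, there is $\zeta>0$ such that each pattern arising from this $Z$ has a realization with all threshold gaps at least $\zeta$. Let $X$ be the set of $(U,G,\tau,y)$ satisfying
$$(U-E)_Z=G(U-E)_{Z^c},\qquad\tau_{\ell+1,t}-\tau_{\ell t}=\zeta+y_{\ell t}^2\quad(\ell<L,\ t\in[T]).$$
These equations have degree at most two.

Apply (7) to the functions $U_{it}-\tau_{\ell t}$. Distinct patterns give distinct nonzero terms on the left. On the right, the thresholds in each column are distinct. So a term is nonzero only if $A$ ties each entry $U_{it}$ to at most one threshold. The number of such $A$ that leave exactly $f$ entries untied is $\binom{NT}fL^{NT-f}$.

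*Step 3: terms with $f<rT/2$ vanish for almost every $E$.* If the term for $A$ is nonzero, its $NT-f$ tied entries satisfy $E_{it}=\tau_{\ell t}-V_{it}$, where $V=U-E$. The right-hand sides are polynomial functions of $(G,V_{Z^c},\tau)$. By (2), the number of these parameters is at most
$$rN+(N-r)T+LT\le NT-rT/2<NT-f.$$
A polynomial image of a lower-dimensional space is null. Thus $E$ lies in a null set that depends only on $Z$ and $A$, and not on $\zeta$. We discard these finitely many null sets.

*Step 4: the remaining terms.* Suppose $f\ge rT/2$. Substituting thresholds for the tied entries leaves equations of degree at most two in at most
$$f+rN+2LT\le f+3rT/4\le5f/2$$
variables. By Milnor's bound, the term is at most $3^{5f/2}\le16^f$. Also $\binom{NT}f\le(2eN/r)^f$. Since $rL\ge400N$,
$$|\mathcal F(E)|\le2^NL^{NT}\sum_{f\ge rT/2}\Big(\frac{32eN}{rL}\Big)^f\le2^NL^{NT}\sum_{f\ge rT/2}4^{-f}\le2^{N+1-rT}L^{NT}.\qquad∎$$

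## C Proof of Theorem 3

This section uses its own notation. Let $g\ge1$, let $k$ be odd, and let $Q\ge Q_0:=2^{16}$. Suppose $J$ contains the following distinct alternatives, and possibly others:

- an outside option $o$;
- *probes* $b_{ahw}$, where $a\in[g]$, $h\in[k]$, and $w\in[Q]$;
- $N\ge n/4$ products.

Given labels $Y\in[Q]^{N\times g\times k}$, define $\rho_Y$ as follows. A consumer draws $a\in[g]$ uniformly, together with independent fair signs $\omega_{hw}$. She ranks $b_{ahw}$ above $o$ exactly when $\omega_{hw}=1$, and ranks all probes with a different first index below $o$. She ranks product $i$ above $o$ exactly when $\sum_h\omega_{h,Y_{iah}}>0$. Other comparisons are arbitrary.

For $\mathbf w\in[Q]^g$, let $D(i,h,\mathbf w)=\{o,i\}\cup\{b_{ahw_a}:a\in[g]\}$. This set has $g+2$ elements. Conditioning on $a$ gives
$$\rho_Y(D(i,h,\mathbf w),o)=\frac14+\frac\kappa4\cdot\frac{\#\{a:w_a=Y_{iah}\}}g.\tag{8}$$
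Here $\kappa=\mathbb E|\Sigma|/k$, where $\Sigma$ is a sum of $k$ independent fair signs. Since $\mathbb E\Sigma^2=k$ and $\mathbb E\Sigma^4\le3k^2$, Hölder's inequality gives $\kappa\ge1/\sqrt{3k}$. Put $\Delta=1/(64\sqrt k)$, so that $\Delta\le\kappa/32$.

Say that $\rho'$ *fits* $Y$ if, for at least nine tenths of the pairs $(i,h)$, the number $\rho'(D(i,h,\mathbf w),o)$ is within $\Delta$ of (8) for every $\mathbf w$.

**Lemma 5.** *There is an absolute constant $c_1>0$ such that, if $K+1\le c_1gk\log Q$, at most a fraction $5\cdot2^{-N}$ of all $Y$ are fitted by some member of $\mathcal P_K(\mu)$.*

### C.1 Proof of the Upper Bounds

Sample $M$ rankings independently from $\rho$, and let $\hat\rho$ be their uniform mixture. Then $\mathbb E\,d(\rho,\hat\rho)^2\le1/M$. With $M=\lfloor\delta^{-2}\rfloor+1$, some sample has $d(\rho,\hat\rho)<\delta$.

There are at most $s(en/s)^s$ pairs $(D,j)$ with $|D|\le s$ and $j\in D$. By Hoeffding's inequality and a union bound, some sample of size $M\le Cs\delta^{-2}\log(en/s)$ has $d_s(\rho,\hat\rho)<\delta$.

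In both cases the Observation gives $K^*+1\le\min\{n,M\}$. ∎

### C.2 Proof of the Lower Bounds

We begin with (ii). By reducing $c$, we may assume that $B:=n/(2Q_0)\ge1$. Let $g=\min\{s-2,\lfloor B\rfloor\}$, and let $k$ be the largest odd integer not exceeding $\min\{(64\delta)^{-2},B/g\}$. Let $Q=\lfloor n/(2gk)\rfloor\ge Q_0$, and make all remaining alternatives products. Then $N\ge n/4$ and $\delta\le\Delta$.

Any $\rho'$ with $d_s(\rho_Y,\rho')\le\delta$ fits $Y$. Lemma 5 therefore gives $K^*(d_s,\delta)+1>c_1gk\log Q$. Our choices ensure
$$c\min\{n,s/\delta^2\}\le gk\le s/\delta^2,\qquad 2+\delta^2n/s\le2Q+4\le Q^2.$$
This proves (ii).

For (i), take $g=1$ and $Q=Q_0$. Let $k$ be the largest odd integer not exceeding $\min\{c_2\delta^{-2},n/(4Q_0)\}$, where $c_2=1/(220\cdot4096\,Q_0)$. If this minimum is below one, the bound is trivial for small $c$.

Use $\lfloor n/4\rfloor$ copies of $o$ and $\lfloor n/(4kQ_0)\rfloor$ copies of the whole set of probes. The remaining $N\ge n/2$ alternatives are products. Each consumer ranks the copies of an alternative consecutively.

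A choice of one copy of $o$ and one copy of the probes gives a family of ternary sets $D(i,h,w)$. These families are disjoint, and their number lies between $n^2/(64kQ_0)$ and $n^2$.

Suppose $d(\rho_Y,\rho')\le\delta$. Since $|\mathcal D|\le n^3/6$, the total squared error in some family is at most $22\delta^2Q_0Nk$. In that family, the fraction of pairs $(i,h)$ with some error above $\Delta$ is at most $22\delta^2Q_0/\Delta^2\le1/10$. So $\rho'$ fits $Y$ in that family.

If $K+1\le c_1k\log Q_0$, Lemma 5 and a union bound over families show that this is possible for at most a fraction $5n^22^{-n/2}<1$ of all $Y$. Hence $K^*(d,\delta)+1>c_1k\log Q_0\ge c\min\{n,\delta^{-2}\}$. ∎

### C.3 Proof of Lemma 5

Let $M=\lceil4096\,gk\log Q\rceil$. Since $Q\ge2^{16}$, we have $M\le4097\,gk\log Q\le gkQ\le n$.

*Step 1: decoding from a sample.* Suppose $\rho'$ fits $Y$. Draw $M$ independent utility vectors $u^t$ from $\rho'$, and record the signs $H_{jt}=\operatorname{sign}(u^t_j-u^t_o)$ for $j\ne o$. They are nonzero almost surely.

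The matrix $H$ determines how often $o$ is chosen from each $D(i,h,\mathbf w)$ in the sample. For each $(i,h)$, let $(\hat Y_{iah})_a$ be the $\mathbf w$ that maximizes this frequency, with a fixed rule for ties. Thus $\hat Y$ is a function of $H$ alone.

Fix a pair $(i,h)$ on which $\rho'$ is within $\Delta$ of (8). By Hoeffding's inequality, all $Q^g$ sample frequencies are within $2\Delta$ of (8), except with probability
$$2Q^g\exp(-2M\Delta^2)\le2Q^{-g}\le1/10.$$
In that event, the decoded vector comes within $4\Delta\le\kappa/8$ of maximizing (8). It therefore agrees with $(Y_{iah})_a$ in at least half of its coordinates.

The expected fraction of correct labels is at least $0.9\cdot0.9\cdot0.5=0.405$. Hence, with probability at least $1/5$, at least a quarter of the $Ngk$ labels are correct.

*Step 2: counting.* Fix the $M$ shock vectors. The entries of $H$ are signs of at most $nM$ quadratic polynomials in $(x,\eta,\beta^1,\dots,\beta^M)$. There are at most $2n(K+1)$ variables. We may pad to exactly these numbers by repeating polynomials and adding unused variables.

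Put $\lambda=(K+1)/M\le c_1/4096$. By Warren's bound, the number of possible matrices $H$, over all models, is at most
$$(4e/\lambda)^{2\lambda nM}\le Q^{Ngk/16}.$$
The inequality holds for small $c_1$, because $nM\le4\cdot4097\,Ngk\log Q$ and $\lambda\log(4e/\lambda)\to0$ as $\lambda\to0$.

A given $\hat Y$ agrees in at least a quarter of its labels with at most a fraction $2^{Ngk}Q^{-Ngk/4}\le Q^{-Ngk/8}$ of all $Y$. So, for any fixed shocks, at most a fraction $Q^{-Ngk/16}\le2^{-N}$ of all $Y$ agree this well with some possible $\hat Y$.

By Step 1, each fitted $Y$ belongs to this set with probability at least $1/5$. The distribution of the shocks does not depend on $Y$, so averaging over them proves the lemma. ∎

## References

Alon, N., P. Frankl, and V. Rödl (1985): "Geometrical Realization of Set Systems and Probabilistic Communication Complexity," *Proceedings of FOCS*.

Alon, N., and B. Klartag (2017): "Optimal Compression of Approximate Inner Products and Dimension Reduction," *Proceedings of FOCS*.

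Arvanitakis, D., V. Chatziafratis, and Y. Luo (2026): "Provable Accuracy Collapse in Embedding-Based Representations under Dimensionality Mismatch," arXiv:2605.03346.

Athey, S., and G. Imbens (2007): "Discrete Choice Models with Multiple Unobserved Choice Characteristics," *International Economic Review*, 48.

Basu, S., R. Pollack, and M.-F. Roy (2005): "On the Betti Numbers of Sign Conditions," *Proceedings of the American Mathematical Society*, 133.

Bogomolnaia, A., and J.-F. Laslier (2007): "Euclidean Preferences," *Journal of Mathematical Economics*, 43.

Chang, H., Y. Narita, and K. Saito (2022): "Approximating Choice Data by Discrete Choice Models," arXiv:2205.01882, revised 2026.

Chatziafratis, V., and P. Indyk (2023): "Dimension-Accuracy Tradeoffs in Contrastive Embeddings for Triplets, Terminals & Top-k Nearest Neighbors," arXiv:2312.13490.

Chierichetti, F., R. Kumar, and A. Tomkins (2021): "Light RUMs," *Proceedings of ICML*, PMLR 139.

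Elrod, T., and M. Keane (1995): "A Factor-Analytic Probit Model for Representing the Market Structure in Panel Data," *Journal of Marketing Research*, 32.

Gale, D. (1963): "Neighborly and Cyclic Polytopes," *Proceedings of Symposia in Pure Mathematics*, 7.

Goettler, R., and R. Shachar (2001): "Spatial Competition in the Network Television Industry," *RAND Journal of Economics*, 32.

Kallus, N., and M. Udell (2020): "Dynamic Assortment Personalization in High Dimensions," *Operations Research*, 68.

Larsen, K. G., and J. Nelson (2017): "Optimality of the Johnson–Lindenstrauss Lemma," *Proceedings of FOCS*.

McFadden, D., and K. Train (2000): "Mixed MNL Models for Discrete Response," *Journal of Applied Econometrics*, 15.

Milnor, J. (1964): "On the Betti Numbers of Real Varieties," *Proceedings of the American Mathematical Society*, 15.

Norets, A., and S. Takahashi (2013): "On the Surjectivity of the Mapping between Utilities and Choice Probabilities," *Quantitative Economics*, 4.

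Thorburn, L., M. Polukarov, and C. Ventre (2022): "Error in the Euclidean Preference Model," arXiv:2208.08160.

Warren, H. E. (1968): "Lower Bounds for Approximation by Nonlinear Manifolds," *Transactions of the American Mathematical Society*, 133.
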